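# A Short Algebraic Proof of Optimality for Two-Stage Search With a Uniform First Stage

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the main theorem of Bashan, Raich, and Hero on two-stage search. The theorem says that their adaptive resource allocation policy (ARAP) minimizes their reciprocal-effort cost, in expectation, among two-stage policies with a fixed budget and a uniform first stage. In particular, its expected cost never exceeds that of exhaustive search. In our proof, one cancellation produces the threshold of the policy. One chain of inequalities then bounds the excess cost of any other second stage from below by a sum of squares. Optimality, uniqueness, and the case of equality all follow from this bound. No calculus, convexity, or optimality conditions are used.**

***Index Terms*—Adaptive sampling, energy allocation, Neyman allocation, search methods, water-filling.**

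## I. INTRODUCTION

This paper revisits the problem of dividing a sensing budget among cells, only a few of which contain targets. A radar, for instance, may scan a scene once and then spend its remaining dwell time where the first returns were promising. The question is which cells to revisit and how much effort each should receive.

Bashan, Raich, and Hero answer this question in [1] for a cost that is a weighted sum of reciprocal efforts. Their policy, ARAP, ranks the cells by posterior probability, drops those below a threshold, and applies a square-root rule to the rest. They show that it is optimal among two-stage policies with a uniform first stage, and deduce that it is no worse than exhaustive search [1, Sec. III-A, Th. 1, Appendix]. Their proof introduces a data-dependent Lagrange multiplier, separates three cases, and locates the threshold through a partition into intervals. Wei and Hero [2] extend the policy to other losses, using a first-order optimality condition on the simplex and a monotone sequence of breakpoints. We keep the cost of [1] and compare allocations by subtracting their costs.

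The same finite-dimensional problem arises in stratified sampling, as Neyman allocation [3] with lower bounds. Étoré and Jourdain [4, Prop. 4.1] solve it by sorting and selecting an extremal index. Wójciak [5] solves it by the Karush–Kuhn–Tucker (KKT) conditions and a recursion. For upper bounds, Stenger and Gabler [6] scan the sorted strata until a test is first passed; see also [7, Sec. 3]. We borrow this scan. However, we use only the last failed test, so the monotonicity lemmas of [5] and [7] are not needed.

Direct algebra also has a history in this subject. Without bounds, the loss caused by departing from Neyman allocation is a known sum of squares [8, Sec. 5A.1], and Wright [9] gives an elementary optimality proof for integer allocations. Our observation is that the sum of squares survives the lower bounds as an inequality: one raises the weights of the dropped cells until they too obey the square-root rule. The result has the shape of Csiszár's Pythagorean inequality [10], with the chi-square divergence in place of relative entropy.

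The contributions are: 1) a self-contained proof of the theorem of [1], including its explicit threshold rule, from two lemmas of a few lines each; and 2) as by-products, a lower bound on the cost of any departure from the optimal second stage and the exact condition for a tie with exhaustive search. The policy and its optimality are due to [1].

Section II states the problem and proves the basic inequality. Section III constructs the policy and proves the theorem. Section IV compares the argument with earlier ones, and Section V concludes. The Appendix checks the endpoint at which the first stage receives no effort.

## II. PROBLEM FORMULATION

There are $Q$ cells, and the random variable $I_i\in\{0,1\}$ indicates whether cell $i$ belongs to the region of interest. Fix a budget $\lambda_T>0$ and a parameter $\nu\in[1/2,1]$.

A policy in the class $\Gamma$ first gives the same effort $\lambda_1\in[0,\lambda_T/Q]$ to every cell and observes data $y$. It then gives cell $i$ a further effort $\lambda(i,2)\ge0$, a measurable function of $y$, and exhausts the budget. Thus the vector of cumulative efforts $\Lambda(i)=\lambda_1+\lambda(i,2)$ lies in

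$$
Z=\Big\{z\in\mathbb R^Q:\ z_i\ge\lambda_1\text{ for all } i,\ \ \sum_{i=1}^Q z_i=\lambda_T\Big\}. \tag{1}
$$

The prior on the indicators is arbitrary, which covers the uniform prior of [1]. The conditional law of $y$ is also arbitrary and may depend on $\lambda_1$. The goal is to minimize the expectation of

$$
J(\Lambda)=\sum_{i=1}^Q\frac{\nu I_i+(1-\nu)(1-I_i)}{\Lambda(i)}, \tag{2}
$$

where $0/0=0$ and $c/0=\infty$ for $c>0$. Exhaustive search is the allocation $\Lambda_U(i)=\lambda_T/Q$, which lies in $Z$ for every $\lambda_1$.

Since $\Lambda$ is a function of $y$,

$$
\mathrm E\{J(\Lambda)\mid y\}=F(\Lambda),\qquad F(z)=\sum_{i=1}^Q\frac{w_i}{z_i}, \tag{3}
$$

with weights $w_i=\nu\Pr(I_i=1\mid y)+(1-\nu)\Pr(I_i=0\mid y)\ge0$. The following lower bound on $F$ is the core of the proof.

**Lemma 1:** Suppose that $x\in Z$ and $m>0$ satisfy

$$
x_i=\max\{\lambda_1,\ \sqrt{w_i}/m\}\quad\text{for all } i. \tag{4}
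$$

Then, for every $z\in Z$,

$$
F(z)-F(x)\ \ge\ m^2\sum_{i=1}^Q\frac{(z_i-x_i)^2}{z_i}. \tag{5}
$$

In particular, $x$ is the unique minimizer of $F$ on $Z$.

*Proof:* Let $\lambda_1>0$; the zero denominators possible at $\lambda_1=0$ are checked in the Appendix. By (4), either $w_i=m^2x_i^2$, or else $w_i<m^2x_i^2$ and $x_i=\lambda_1\le z_i$. In the latter case $1/z_i-1/x_i\le0$. Hence, term by term,

$$
\sum_i w_i\Big(\frac1{z_i}-\frac1{x_i}\Big)
\ \ge\ m^2\sum_i x_i^2\Big(\frac1{z_i}-\frac1{x_i}\Big)
\ =\ m^2\sum_i\frac{(z_i-x_i)^2}{z_i}.
$$

The last two sums agree because their $i$th terms differ by $x_i-z_i$, and $\sum_i x_i=\sum_i z_i$. ∎

## III. SEARCH POLICY

### A. Optimal Two-Stage Search Policy

Fix $\lambda_1$ and $y$. Call the problem *degenerate* if $Q\lambda_1=\lambda_T$ or if all weights vanish. In that case $Z$ is a single point or $F\equiv0$, so every feasible allocation is optimal.

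Otherwise, put $s_i=\sqrt{w_i}$ and number the cells so that $s_1\le\dots\le s_Q$. Set $s_0=0$ and, for $0\le k\le Q-1$, define the positive numbers

$$
S_k=s_{k+1}+\dots+s_Q,\qquad m_k=\frac{S_k}{\lambda_T-k\lambda_1}.
$$

Call $k$ a *threshold* if

$$
s_k\ \le\ \lambda_1m_k\ <\ s_{k+1}. \tag{6}
$$

This is a rearrangement of rule (32) of [1] when $k=0$, and of rule (33) of [1] when $k\ge1$. In the form (6), ties and zero weights need no separate treatment.

**Lemma 2:** Every nondegenerate problem has a threshold.

*Proof:* The right inequality in (6) reads $\lambda_1S_k<(\lambda_T-k\lambda_1)s_{k+1}$. It holds at $k=Q-1$, because $S_{Q-1}=s_Q>0$ and $Q\lambda_1<\lambda_T$. Take the least $k$ at which it holds. If $k=0$, the left inequality is trivial. If $k\ge1$, failure at $k-1$ says that

$$
\lambda_1(S_k+s_k)\ \ge\ (\lambda_T-k\lambda_1+\lambda_1)\,s_k .
$$

Cancelling $\lambda_1s_k$ gives the left inequality. ∎

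The policy of [1] can now be stated.

**Algorithm 1:** ARAP with first-stage effort $\lambda_1$.

*Step 1:* Spend $\lambda_1$ on each cell, observe $y$, and compute the weights.

*Step 2:* If the problem is degenerate, take $\Lambda_A=\Lambda_U$ and stop. Otherwise sort the cells, breaking ties by index, and let $k$ be the least threshold.

*Step 3:* Bring the cumulative efforts to

$$
\Lambda_A(i)=\begin{cases}\lambda_1, & i\le k,\\[2pt] s_i/m_k, & i>k.\end{cases} \tag{7}
$$

Subtracting $\lambda_1$ from (7) gives the second-stage formula (34) of [1]. Each step is a Borel function of the weights, so $\Lambda_A$ is measurable. Write $V(\lambda_1)=\mathrm E\{J(\Lambda_A)\}$. In [1], the first-stage effort $\lambda_1^*$ is defined as a minimizer of this function of one variable.

### B. Properties of the Optimal Energy Allocation

**Theorem 1:** In the setting of Section II, the following hold.

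a) For every $\lambda_1$ and $y$, the allocation $\Lambda_A$ minimizes $F$ on $Z$. If the problem is nondegenerate, both the minimizer and the threshold are unique.

b) We have $\inf_\Gamma \mathrm E\{J\}=\inf_{\lambda_1}V(\lambda_1)$. Thus ARAP, run with any minimizer $\lambda_1^*$ of $V$, is optimal in $\Gamma$.

c) For every $\lambda_1$ and $y$,

$$
\mathrm E\{J(\Lambda_A)\mid y\}\ \le\ \mathrm E\{J(\Lambda_U)\mid y\}, \tag{8}
$$

and therefore $\mathrm E\{J(\Lambda_A)\}\le \mathrm E\{J(\Lambda_U)\}$. Equality holds in (8) if and only if $Q\lambda_1=\lambda_T$ or all weights are equal. In particular, it holds when all posterior probabilities are equal.

*Proof:* In a degenerate problem a) is immediate, and in c) both the equality and its stated condition hold. So assume nondegeneracy when proving these two parts.

a) Let $k$ be any threshold; one exists by Lemma 2. The entries of (7) add up to $k\lambda_1+S_k/m_k=\lambda_T$. By (6) and the ordering, they have the form (4) with $m=m_k$, and exactly $k$ of them equal $\lambda_1$. By Lemma 1, this vector is the unique minimizer. Since $k$ counts its entries equal to $\lambda_1$, the threshold is unique too.

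b) By a) and (3), every policy with first-stage effort $\lambda_1$ has expected cost at least $V(\lambda_1)$, and Algorithm 1 attains that value. Take the infimum over $\lambda_1$.

c) Since $\Lambda_U\in Z$, part a) gives (8), with equality exactly when $\Lambda_A=\Lambda_U$. By (4), equal weights give equal efforts, and hence $\Lambda_A=\Lambda_U$. Conversely, if $\Lambda_A=\Lambda_U$, every effort exceeds $\lambda_1$, so (4) gives $\sqrt{w_i}=m\lambda_T/Q$ for all $i$. ∎

*Discussion:* Theorem 1 of [1] is written as $J(\Lambda_A)\le J(\Lambda_U)$, with no expectation sign. Its proof compares the costs averaged over the posterior, which is statement (8). The averaging cannot be dropped. If $\nu=1$, $Q\lambda_1<\lambda_T$, and the only target lies in a cell that is not revisited, the realized cost of ARAP is $1/\lambda_1$, while that of exhaustive search is the smaller number $Q/\lambda_T$.

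### C. Suboptimal Two-Stage Search Policy

The proof is now complete. We add that, for $\lambda_1>0$, inequality (8) alone can be obtained without solving any minimization problem. Since $F(\Lambda_U)=Q\sum_iw_i/\lambda_T$, expanding the products shows that every $x\in Z$ satisfies

$$
F(\Lambda_U)-F(x)=\frac1{\lambda_T}\sum_{i<j}(x_i-x_j)\Big(\frac{w_i}{x_i}-\frac{w_j}{x_j}\Big). \tag{9}
$$

This is the identity behind Chebyshev's sum inequality [11, Sec. 2.17]. Its right side is nonnegative whenever $x_i$ and $w_i/x_i$ are both nondecreasing functions of $s_i$. For ARAP in a nondegenerate problem, these quantities are $\max\{\lambda_1,s_i/m\}$ and $\min\{s_i^2/\lambda_1,\,ms_i\}$, which gives (8) again.

The same argument applies to the suboptimal policy of [1, Sec. III-C], defined when the weights are not all zero. Its cumulative efforts are $x_i=\lambda_1+cs_i$ with $c=(\lambda_T-Q\lambda_1)/\sum_js_j\ge0$. Both $\lambda_1+cs$ and $s^2/(\lambda_1+cs)$ are nondecreasing for $s\ge0$. Hence, for $\lambda_1>0$, that policy also satisfies (8).

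## IV. COMPARISON OF PROOFS

A proof of the full theorem must find the cells to revisit, show that the resulting allocation is optimal, and show that the selection is unambiguous. Table I lists how these tasks are carried out. The arguments of [2] and [5] were written for more general problems than that of [1].

**TABLE I**

| Proof | Finding the cells | Optimality | Uniqueness |
|---|---|---|---|
| Bashan *et al.* [1] | Three multiplier cases and a covering by intervals | Lagrangian minimized under an integral | Disjointness of the intervals |
| Wei and Hero [2] | Monotone breakpoints | Convexity and a first-order condition | Monotone breakpoints |
| Wójciak [5] | Recursion and a monotonicity lemma | KKT theorem with $Q+1$ multipliers | Strict convexity |
| This paper | One cancellation | Inequality (5) | Inequality (5) |

The shortest earlier route that we know is Lagrangian sufficiency [12], [13]. There one obtains a level $m$ from the continuity and monotonicity of the budget equation. One then minimizes each function $w_i/z+m^2z$ over $z\ge\lambda_1$, adds the results, and appeals to strict convexity for uniqueness. Finally, one sorts the cells and converts the level into the threshold rule.

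Our $m^2$ equals the multiplier in that argument, and the saving over it is smaller than the saving over the proofs in Table I. It has two parts. First, Lemma 2 produces the explicit rule directly, so no implicit level has to be found and then converted. Second, the single display in Lemma 1 replaces the scalar minimizations, their summation, and the uniqueness argument. That display also quantifies the loss from any departure from the optimum.

## V. CONCLUSIONS AND FUTURE WORK

We proved the optimality of ARAP among two-stage policies with a uniform first stage by elementary algebra and one conditional expectation. Raising the weights of the dropped cells reduces the constrained problem to a classical sum of squares, and the first index to pass a single test is the threshold. As in [1], the first-stage effort is left to a one-dimensional search. We have not treated the high signal-to-noise limits that [1] quotes from a companion report. It would be interesting to know whether (5) also shortens their proofs.

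## APPENDIX

### The Case of $\lambda_1=0$ in Lemma 1

Here (4) gives $w_i=m^2x_i^2$ for every $i$, so $F(x)=m^2\sum_ix_i$ is finite. If $z_i=0<x_i$ for some $i$, both sides of (5) are infinite. Otherwise, each cell with $z_i=0$ has $x_i=w_i=0$ and contributes nothing to any sum. Over the remaining cells, $\sum_ix_i=\sum_iz_i$ gives

$$
F(z)-F(x)=m^2\sum_i\Big(\frac{x_i^2}{z_i}-x_i\Big)=m^2\sum_i\frac{(z_i-x_i)^2}{z_i}.
$$

Thus (5) holds, and its right side vanishes only at $z=x$. ∎
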